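# Coercivity Conditions and Variational Inequalities without Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daniilidis and Hadjisavvas proved that, in a reflexive Banach space, each of three coercivity conditions is equivalent to the solution set of a Variational Inequality Problem being non-empty and bounded. Their operators are pseudomonotone and upper hemicontinuous, with $w^*$-compact convex values. For the same operators we show that three slightly relaxed conditions characterize a non-empty, weakly compact solution set in every Banach space. Two of the original conditions retain this property in every separable space. Under the Continuum Hypothesis they retain it exactly in the reflexive spaces and in the spaces with Corson's property and a $w^*$-separable dual. The third retains it only in reflexive spaces.

**Key words:** Variational Inequalities, coercivity, pseudomonotonicity, non-reflexive spaces, Corson's property.

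# 1 Introduction

A coercivity condition confines the solutions of a variational inequality to a weakly compact set. It is natural to ask whether such a condition excludes any problem whose solution set is in fact non-empty and weakly compact. For pseudomonotone operators, Crouzeix [6] found a condition which excludes none in finite dimensions. Daniilidis and Hadjisavvas [7] proved the same for three conditions, (C1), (C2) and (C3) below, in reflexive Banach spaces. Later work treated quasimonotone operators and unbounded solution sets [3], equilibrium problems [4], and further equivalent conditions [11], [14]. To our knowledge, the necessity results in this line of work rely on compactness of the bounded parts of the domain in a suitable topology; see [10] for a recent instance. Such compactness is not available in spaces like $L^1[0,1]$ or $C[0,1]$.

In this article we remove reflexivity from the theorem of [7], keeping its assumptions on the operator. We first show that the theorem holds in every Banach space if the test points are allowed to lie arbitrarily near the weakly compact set, rather than in it (Theorem 3). In a reflexive space this gives back the result of [7].

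We then study the unmodified conditions. Conditions (C1) and (C2) are necessary and sufficient for a non-empty, weakly compact solution set in every space with Corson's property and a $w^*$-separable dual, and in particular in every separable space. The version of this statement for norm compact sets holds in these spaces and in no others. The version for weakly compact sets holds also in reflexive spaces. Under the Continuum Hypothesis it holds in no others, and this last assertion cannot be proved in ZFC alone (Corollary 11). Finally, (C3) is necessary for all problems on a given space only if the space is reflexive (Theorem 12). All the counterexamples are monotone and have a unique solution.

# 2 Solution sets and coercivity conditions in an arbitrary Banach space

Throughout, $X$ is a real Banach space with closed unit ball $B$, the set $K\subseteq X$ is non-empty, closed and convex, and $T:K\to 2^{X^*}\setminus\{\emptyset\}$. The value of $x^*\in X^*$ at $x\in X$ is written $(x^*,x)$ or $x^*(x)$. Standard facts on weak compactness can be found in [9].

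The operator $T$ is *pseudomonotone* [13] if, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$(y^*,x-y)>0\ \Rightarrow\ (x^*,x-y)>0. \tag{1}$$

This is the contrapositive of the usual definition. It is *upper hemicontinuous* if it is upper semicontinuous into $(X^*,w^*)$ along each segment of $K$. We call $T$ *admissible* if it has both properties and its values are $w^*$-compact and convex. The sets of solutions, strong solutions and dual solutions of the Variational Inequality Problem are

$$S=\{x\in K:\ \forall y\in K,\ \exists x^*\in T(x):\ (x^*,y-x)\ge0\},$$

$$S_{str}=\{x\in K:\ \exists x^*\in T(x),\ \forall y\in K:\ (x^*,y-x)\ge0\},$$

$$S_D=\bigcap_{y\in K}M(y),\quad\text{where } M(y)=\{x\in K:\ (y^*,y-x)\ge0,\ \forall y^*\in T(y)\}.$$

The sets $M(y)$ are closed and convex. The next statement is contained in [7, Proposition 1 and Theorem 4].

**Proposition 1** *If $T$ is admissible, then $S=S_{str}=S_D$. This set is closed and convex, and it is non-empty when $K$ is weakly compact.*

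Let $\Re(K)$ be the family of non-empty, weakly compact, convex subsets of $K$. Each of the conditions studied in [7] asks for a set $A\in\Re(K)$ with the corresponding property below:

$$\forall x\in K\setminus A,\ \forall x^*\in T(x),\ \exists y\in A:\ (x^*,x-y)>0 \tag{C1}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \forall x^*\in T(x):\ (x^*,x-y)>0 \tag{C2}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \exists y^*\in T(y):\ (y^*,x-y)>0 \tag{C3}$$

The last one was used by Konnov [15].

**Remark 2** *For admissible $T$ and fixed $A$, we have (C3) $\Rightarrow$ (C2) by (1), and (C2) $\Leftrightarrow$ (C1) by Sion's Minimax Theorem [18]. Each condition forces $S\subseteq A$. Thus, outside reflexive spaces, boundedness of $S$ has to be replaced by weak compactness, as the example $K=B$, $T=0$ shows.*

For $\varepsilon>0$ put $A_\varepsilon=K\cap(A+\varepsilon B)$. The relaxed conditions ask for a set $A\in\Re(K)$ such that, respectively,

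$$\forall\varepsilon>0,\ \forall x\in K\setminus A,\ \forall x^*\in T(x),\ \exists y\in A_\varepsilon:\ (x^*,x-y)>0 \tag{C1$'$}$$

$$\forall\varepsilon>0,\ \forall x\in K\setminus A,\ \exists y\in A_\varepsilon,\ \forall x^*\in T(x):\ (x^*,x-y)>0 \tag{C2$'$}$$

$$\forall\varepsilon>0,\ \forall x\in K\setminus A,\ \exists y\in A_\varepsilon,\ \exists y^*\in T(y):\ (y^*,x-y)>0 \tag{C3$'$}$$

The sets $A_\varepsilon$ need not be weakly compact, so neither direction of the following theorem is covered by [7]. The proof of necessity is a local form of the segment argument in [7, Theorem 5].

**Theorem 3** *Let $X$ be any Banach space, $T$ an admissible operator and $A\in\Re(K)$. Then each of (C1′), (C2′), (C3′) holds with $A$ if and only if $\emptyset\ne S\subseteq A$. Consequently, each of these conditions is equivalent to $S$ being non-empty and weakly compact.*

**Proof:** By (1), (C3′) implies (C2′), which implies (C1′).

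Assume (C1′). Then $S=S_{str}\subseteq A$. Moreover,

$$\forall x\in K,\ \forall x^*\in T(x),\ \exists a\in A:\ (x^*,a-x)\le0. \tag{2}$$

Indeed, if $x\in A$ take $a=x$. Otherwise (C1′) gives $\min_{a\in A}(x^*,a-x)\le\varepsilon\|x^*\|$ for every $\varepsilon>0$.

Let $F\subseteq K$ be finite and let $L=co(A\cup F)$, which belongs to $\Re(K)$. For $n\ge2$, Proposition 1 provides a strong solution $x_n$ of the problem on $(1-\frac1n)A+\frac1nL$, with an associated functional $x_n^*\in T(x_n)$. Choose $a_n$ for this pair by (2). For $z\in F$,

$$0\le(1-\tfrac1n)(x_n^*,a_n-x_n)+\tfrac1n(x_n^*,z-x_n)\le\tfrac1n(x_n^*,z-x_n).$$

By pseudomonotonicity, $x_n\in M(z)$. Since $x_n\in L$ and $\operatorname{dist}(x_n,A)\to0$, the sequence has a weak cluster point in $A\cap\bigcap_{z\in F}M(z)$. The weakly compact sets $A\cap M(z)$, $z\in K$, therefore have the finite intersection property, and $S=S_D\ne\emptyset$.

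Now assume $\emptyset\neq S\subseteq A$, and fix $x_0\in S$, $x\in K\setminus A$ and $\varepsilon>0$. Since $S$ is closed, there is a point $z=(1-\lambda)x_0+\lambda x$, with $0<\lambda\le1$, such that $0<\operatorname{dist}(z,S)<\varepsilon$. As $z\notin S_D$, there are $w\in K$ and $w^*\in T(w)$ with $(w^*,z-w)>0$. Put $y=z+s(w-z)$, where $s\in(0,1)$ is so small that $\operatorname{dist}(y,S)<\varepsilon$, and take $y^*\in T(y)$. Both $y-w$ and $z-y$ are positive multiples of $z-w$. Hence (1) gives $(y^*,y-w)>0$, and then

$$0<(y^*,z-y)=(1-\lambda)(y^*,x_0-y)+\lambda(y^*,x-y).$$

The first term on the right is non-positive because $x_0\in S_D$. Thus $(y^*,x-y)>0$ with $y\in A_\varepsilon$, which proves (C3′). For the last assertion, take $A=S$. ■

Each original condition implies its relaxed form. If $X$ is reflexive, then $A_1\in\Re(K)$, and a relaxed condition with $A$ implies the original one with $A_1$. So Theorem 3 contains [7, Corollary 6].

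# 3 Necessity of (C1) and (C2)

We shall say that $X$ has *property (W)* if (C1) holds for every $K\subseteq X$ and every admissible $T$ for which $S$ is non-empty and weakly compact. We say that $X$ has *property (N)* if (C1) holds with a norm compact $A$ whenever $T$ is admissible and $S$ is non-empty and norm compact. By Remark 2 and Theorem 3, (C1) may be replaced by (C2) in these definitions, and the converse implications are always true. Thus (W) and (N) are the weak and the norm form of the equivalence theorem for (C1) and (C2). Reflexive spaces have (W) by [7].

The first step is to gather countably many compact sets of test points into a single one. We contract them towards a dual solution, as in the usual proof that separable spaces are compactly generated.

**Lemma 4** *Let $T$ be any operator with $S_D\neq\emptyset$, and let $L_0,L_1,\dots$ be weakly compact subsets of $K$. Suppose that for all $x\in K\setminus L_0$ and $x^*\in T(x)$ there is $y\in\bigcup_{n\ge1}L_n$ with $(x^*,x-y)>0$. Then (C1) holds. If all the $L_n$ are norm compact, $A$ can be chosen norm compact.*

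**Proof:** Fix $x_0\in S_D$. For $n\ge1$ choose $\varepsilon_n\in(0,1)$ such that $L_n'=(1-\varepsilon_n)x_0+\varepsilon_nL_n$ lies in $x_0+\frac1nB$. Every neighbourhood of $x_0$ contains all but finitely many $L_n'$. Hence $\{x_0\}\cup L_0\cup\bigcup_{n\ge1}L_n'$ is weakly compact, and it is norm compact if the $L_n$ are. By the theorems of Krein and Mazur, the same is true of its closed convex hull $A\subseteq K$.

Let $x\in K\setminus A$ and $x^*\in T(x)$. Take $n\geq1$ and $y\in L_n$ with $(x^*,x-y)>0$. Since $x_0\in S_D$, we have $(x^*,x-x_0)\ge0$. So $y'=(1-\varepsilon_n)x_0+\varepsilon_ny\in A$ satisfies $(x^*,x-y')>0$. ■

Recall that $X$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. The following consequence of Lemma 4 needs neither monotonicity nor continuity.

**Proposition 5** *Suppose that a countable union of weakly compact subsets of $K$ is dense in $K$; for instance, $K$ is separable, or $K=X$ is WCG. Let $T$ be any operator with $S_D\ne\emptyset$. Then (C1) holds if and only if $S_{str}$ is relatively weakly compact.*

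**Proof:** Condition (C1) gives $S_{str}\subseteq A$. Conversely, let $L_0$ be the weak closure of $S_{str}$. If $x\in K\setminus L_0$ and $x^*\in T(x)$, then $\{y\in K:(x^*,x-y)>0\}$ is non-empty and relatively open, so it meets the given dense union. Apply Lemma 4. ■

To treat all sets $K$ in a non-separable space we need two further notions. The space $X$ has *Corson's property*, usually called property (C) [5], [17], if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Closed subspaces of WCG spaces are weakly Lindelöf [19], so they have this property. This includes all separable and all reflexive spaces.

We denote by $d(X)$ the least infinite cardinal $\kappa$ such that some subset of $X^*$ of cardinality at most $\kappa$ separates the points of $X$. Thus $d(X)=\aleph_0$ means that $X^*$ is $w^*$-separable.

**Theorem 6** *Let $X$ have Corson's property.*

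*(i) If every subset of $X$ of cardinality at most $d(X)$ is covered by countably many weakly compact sets, then $X$ has (W).*

*(ii) If $X^*$ is $w^*$-separable, then $X$ has (W) and (N).*

**Proof:** Let $T$ be admissible, with $S$ non-empty and weakly compact. Take a separating set $\Phi\subseteq X^*$ of cardinality at most $d(X)$. The convex set $S$ is compact in the Hausdorff locally convex topology $\sigma(X,\operatorname{span}\Phi)$. So for each $x\notin S$ there is $\psi\in\operatorname{span}\Phi$ with $\psi(x)>\max_S\psi$. Since $S$ is bounded, $\psi$ can be taken to be a rational combination of elements of $\Phi$. It follows that $K\setminus S$ is the union of at most $d(X)$ closed convex sets of the form

$$H=\{x\in K:\ \psi(x)\ge\max\nolimits_S\psi+1/n\}.$$

For each such $H$, the sets $H\cap M(y)$, $y\in K$, have empty intersection, because $S_D=S$. By Corson's property, countably many of them already have empty intersection. Collect the corresponding points $y$, for all $H$, in a set $D\subseteq K$. Its cardinality is at most $d(X)$.

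For every $x\in K\setminus S$ there is now $y\in D$ with $x\notin M(y)$. By (1), $(x^*,x-y)>0$ for all $x^*\in T(x)$. We apply Lemma 4 with $L_0=S$. In case (i), the other $L_n$ are the intersections with $K$ of weakly compact sets covering $D$. In case (ii), $D$ is countable and we use singletons, so $A$ is norm compact if $S$ is. ■

The hypothesis in (i) is related to the *bounding number* $\mathfrak b$. This is the least cardinality of a family $\Sigma\subseteq\mathbb N^{\mathbb N}$ which is *unbounded*, meaning that for every $\tau\in\mathbb N^{\mathbb N}$ some $\sigma\in\Sigma$ satisfies $\sigma(k)>\tau(k)$ infinitely often. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, so the Continuum Hypothesis gives $\mathfrak b=\aleph_1$. The inequality $\mathfrak b>\aleph_1$ is also consistent with ZFC [8].

The next lemma is essentially known; see [1, Theorem 8 and Proposition 17], where the underlying result is attributed to Mercourakis.

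**Lemma 7** *In a closed subspace $X$ of a WCG space, every set $D$ of cardinality less than $\mathfrak b$ is covered by countably many weakly compact sets.*

**Proof:** We may assume that $X$ itself is generated by an absolutely convex, weakly compact set $W$. For $x\in D$ choose $\sigma_x\in\mathbb N^{\mathbb N}$ with $x\in\sigma_x(n)W+2^{-n}B$ for all $n$. Some $\tau\in\mathbb N^{\mathbb N}$ eventually dominates every $\sigma_x$. Hence $D$ is covered by the sets

$$\bigcap_n\big((\tau(n)+j)W+2^{-n}B\big),\qquad j\in\mathbb N.$$

Each of these is weakly closed and lies within arbitrarily small distance of a weakly compact set. By Grothendieck's criterion it is weakly compact. ■

# 4 Spaces in which (C1) and (C2) fail

We now show that the hypotheses of Theorem 6 are close to optimal. We use repeatedly that an inequality $g\le h$, with $g$ continuous and convex and $h$ continuous and affine, passes from a set to its closed convex hull.

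The first construction starts from an argument of Pol [17], which we include. It also uses the Debrunner–Flor Lemma [16, Lemma 1.7]: if $C\subseteq X^*$ is non-empty, $w^*$-compact and convex, $G\subseteq X\times C$ is monotone and $x\in X$, then $G\cup\{(x,x^*)\}$ is monotone for some $x^*\in C$.

**Theorem 8** *If $X$ does not have Corson's property, then there are a set $K$ and a monotone admissible operator $T$ such that $S=\{0\}$ and (C1) fails.*

**Proof:** *Step 1: a transfinite sequence.* Call a family of non-empty closed convex subsets of a fixed ball *free* if it is closed under countable intersections and has empty intersection. By hypothesis there is a family of non-empty closed convex sets with these two properties. Some ball $nB$ meets all its members, for otherwise a countable intersection would be empty. The traces on this ball form a free family. More generally, if a closed ball meets all members of a free family, the traces on it form a free family.

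We claim that there are a free family $\mathcal F$ and $\delta>0$ such that every closed ball of radius $\delta$ misses some member of $\mathcal F$. If not, starting from any free family, we could choose successively closed balls $B_n$ of radius $2^{-n}$ such that $B_1\cap\dots\cap B_n$ meets every member. Their centres would converge to a point lying in every member, which is impossible.

Let $Y$ be a separable subspace of $X$. Applying the claim to a dense sequence in $Y$, we find $F\in\mathcal F$ with $\operatorname{dist}(F,Y)\ge\delta$. By separation, there is a functional of norm one which vanishes on $Y$ and is at least $\delta$ on $F$.

Proceed by recursion on $\alpha<\omega_1$. Apply the last remark to $Y=\overline{\operatorname{span}}\{a_\beta:\beta<\alpha\}$ to obtain a set $F_\alpha$ and a functional $f_\alpha$, and then choose $a_\alpha\in\bigcap_{\beta\le\alpha}F_\beta$. Let $R$ bound the norms of the $a_\alpha$, and put $c=\delta/R\le1$ and $b_\alpha=a_\alpha/f_0(a_\alpha)$. Then $f_0(b_\alpha)=1$, $\|b_\alpha\|\le1/c$, and

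$$f_\alpha(b_\beta)=0\quad(\beta<\alpha),\qquad c\le f_\alpha(b_\beta)\le1/c\quad(\beta\ge\alpha). \tag{3}$$

Let $K=\overline{co}(\{0\}\cup\{b_\alpha:\alpha<\omega_1\})$. For $x\in K$,

$$c\|x\|\le f_0(x),\qquad 0\le c^2f_\gamma(x)\le f_\alpha(x)\quad(\alpha\le\gamma). \tag{4}$$

Each $x\in K$ lies in the closed span of countably many $b_\beta$, so $f_\alpha(x)=0$ for all sufficiently large $\alpha$.

*Step 2: the operator.* Choose $z_\alpha$ on the segment $[b_\alpha,b_{\alpha+1}]$ with $f_{\alpha+1}(z_\alpha)=c/2$, and put $h_\alpha=\frac c2f_0-f_{\alpha+1}$. Then $h_\alpha(z_\alpha)=0$. For $\beta<\alpha$, (3) gives $h_\alpha(z_\beta)=c/2$ and $h_\beta(z_\alpha)\le-c/2$. Thus, for all $\alpha,\beta$ and all $r,s\ge0$,

$$(sh_\alpha-rh_\beta,\ sz_\alpha-rz_\beta)=-rs\big(h_\alpha(z_\beta)+h_\beta(z_\alpha)\big)\ge0.$$

So the pairs $(0,0)$ and $(z_\alpha,h_\alpha)$ form a monotone subset of $X\times C$, where $C$ is the closed ball of radius $2$ in $X^*$. Extend it to a set which is maximal among the monotone subsets of $X\times C$. By the Debrunner–Flor Lemma, this is the graph of an operator defined on all of $X$. By maximality and the boundedness of $C$, its values are convex and its graph is closed for the product of the norm and $w^*$ topologies. Since $C$ is $w^*$-compact, the operator is upper semicontinuous with $w^*$-compact values. Its restriction $T$ to $K$ is therefore admissible.

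We have $0\in S$, since $0\in T(0)$. If $x\in S=S_D$, then $(h_\alpha,z_\alpha-x)\ge0$, that is, $\frac c2f_0(x)\le f_{\alpha+1}(x)$, for all $\alpha$. Taking $\alpha$ large gives $f_0(x)\le0$, and $x=0$ by (4).

*Step 3: failure of (C1).* Let $A\in\Re(K)$. For each $n$, the weakly compact sets $\{x\in A:f_\alpha(x)\ge c^2/n\}$, $\alpha<\omega_1$, have empty intersection, so finitely many of them do. Choose $\gamma<\omega_1$ above the countably many indices which occur in this way. By (4), $f_{\gamma+1}<1/n$ on $A$ for every $n$, so $f_{\gamma+1}=0$ on $A$. Hence $z_\gamma\notin A$, while $h_\gamma\in T(z_\gamma)$ and

$$(h_\gamma,z_\gamma-y)=-\tfrac c2f_0(y)\le0\quad\text{for all }y\in A.\qquad■$$

The second construction needs a long biorthogonal system. It is obtained by the transfinite form of Mazur's method, due to Bessaga [2].

**Lemma 9** *Let $\kappa\le d(X)$ be an uncountable cardinal, $Y$ a separable closed subspace of $X$, and $\Phi\subseteq X^*$ a countable set. There is a biorthogonal system $(z_\alpha,z_\alpha^*)_{\alpha<\kappa}$ in $X\times X^*$, with $\|z_\alpha\|=1$ and $\|z_\alpha^*\|\le2$, such that every $z_\alpha^*$ vanishes on $Y$, every element of $\Phi$ vanishes on $V=\overline{\operatorname{span}}\{z_\alpha:\alpha<\kappa\}$, and the $z_\alpha^*$ separate the points of $V$.*

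**Proof:** Put $Y_\alpha=\overline{\operatorname{span}}(Y\cup\{z_\beta:\beta<\alpha\})$. At step $\alpha<\kappa$, choose a set $N_\alpha$ of at most $\max(|\alpha|,\aleph_0)$ functionals of norm one such that $\|y\|=\sup_{g\in N_\alpha}|g(y)|$ on $Y_\alpha$. The set $\Phi\cup\bigcup_{\beta\le\alpha}N_\beta$ has cardinality less than $d(X)$, so it annihilates some unit vector $z_\alpha$.

For $y\in Y_\alpha$ and $z\in\operatorname{span}\{z_\beta:\beta\ge\alpha\}$ we have $\|y\|\le\|y+z\|$. Hence, for $\alpha\le\kappa$, there is a projection $P_\alpha$ of $Y_\kappa$ onto $Y_\alpha$, of norm at most one, which annihilates $z_\beta$ for $\beta\ge\alpha$. Define $z_\alpha^*$ on $Y_\kappa$ by $(P_{\alpha+1}-P_\alpha)x=z_\alpha^*(x)z_\alpha$, and extend it to $X$ by the Hahn–Banach Theorem.

Only the last assertion remains to be checked. Let $x\in V$ be annihilated by all $z_\alpha^*$. Then $P_0x=0$ and $P_{\alpha+1}x=P_\alpha x$. At a limit ordinal $\lambda\le\kappa$ we have $P_\alpha x\to P_\lambda x$ as $\alpha\uparrow\lambda$, since this holds on a dense subspace and the projections are uniformly bounded. By induction, $x=P_\kappa x=0$. ■

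We also recall a theorem of James [12]: if $X$ is not reflexive, there are bounded sequences $(v_n)_{n\ge1}$ in $X$ and $(f_m)_{m\ge1}$ in $X^*$ such that

$$f_m(v_n)=1\quad(m\le n),\qquad f_m(v_n)=0\quad(m>n). \tag{5}$$

**Theorem 10** *In each of the following cases there are a set $K$ and a single-valued, affine, monotone operator $T$ on $K$, with $S=\{0\}$, which has the stated property.*

*(i) If $X$ is not reflexive and $d(X)\ge\mathfrak b$, then (C1) fails.*

*(ii) If $d(X)>\aleph_0$, then (C1) fails for every separable $A\in\Re(K)$.*

**Proof:** We first fix the data. In case (i), take sequences as in (5) and an unbounded family $\Sigma$ of cardinality $\mathfrak b$. Put $I=\Sigma\times\mathbb N$, $Y=\overline{\operatorname{span}}\{v_n\}$, $\Phi=\{f_m:m\geq1\}$ and $f=f_1$. For $i=(\sigma,n)$ put

$$u_i=\sum_{k\ge1}2^{-k}v_{\sigma(k)},\qquad r_i=n.$$

In case (ii), choose $u\in X$ and $f\in X^*$ with $f(u)=1$, and put $I=\omega_1$, $Y=\mathbb Ru$, $\Phi=\{f\}$, $u_i=u$ and $r_i=1$. In both cases $f(u_i)=1$ and $\mu=\sup_i\|u_i\|<\infty$.

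Apply Lemma 9 with $\kappa=|I|$. After relabelling and rescaling, the resulting system consists of vectors $e_i,p_i$ $(i\in I)$ with $\|e_i\|=1$ and $\|p_i\|=r_i$, and of functionals $e_i^*,p_i^*$ of norm at most $2$. Put $w_i=e_i+u_i$ and

$$K=\overline{co}\big(\{0\}\cup\{w_i:i\in I\}\cup\{p_i:i\in I\}\big).$$

For $x\in K$ we have

$$0\le e_i^*(x)\le f(x),\quad p_i^*(x)\ge0,\quad\sum_{i}\big(e_i^*(x)+p_i^*(x)\big)\le1,\quad\operatorname{dist}(x,V)\le\mu f(x). \tag{6}$$

So the series in

$$T(x)=f(x)f+\sum_{i\in I}\big(e_i^*(x)p_i^*-p_i^*(x)e_i^*\big)$$

converges absolutely. The operator $T$ is affine, hence continuous on segments, and $(T(x)-T(y),x-y)=f(x-y)^2\ge0$. Thus it is monotone and admissible.

As $T(0)=0$, we have $0\in S$. Let $x\in S$. Testing with $y=0$ gives $f(x)^2\le0$. By (6), $x\in V$ and $e_i^*(x)=0$ for all $i$. Testing with $y=w_i$ then gives $-p_i^*(x)\ge0$, so $p_i^*(x)=0$ for all $i$. By Lemma 9, $x=0$.

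Next, $T(p_i)=-e_i^*$, so $(T(p_i),p_i-y)=e_i^*(y)$. To show that (C1) fails for a set $A\in\Re(K)$, it is therefore enough to find $i\in I$ such that

$$p_i\notin A\quad\text{and}\quad e_i^*=0\text{ on }A. \tag{7}$$

In case (ii), (6) shows that each point of $K$ has only countably many non-zero coordinates. If $A$ is separable, then $e_i^*$ and $p_i^*$ vanish on $A$ for all but countably many $i$, and (7) follows.

In case (i), we have $f_m\ge f_{m+1}\ge0$ on $K$. Also $f_m\to0$ pointwise on $K$, because $(f_m)$ is bounded and tends to zero pointwise on $Y$ and on $V$. Dini's Theorem, applied to $A$ with the weak topology, gives $\tau\in\mathbb N^{\mathbb N}$ with $f_{\tau(k)}\le4^{-k}$ on $A$ for all $k$. Choose $\sigma\in\Sigma$ with $\sigma(k)>\tau(k)$ infinitely often, and let $i=(\sigma,n)$. The inequality $f_m(u_i)e_i^*\le f_m$ holds at the generators of $K$, hence on $K$, and $f_{\sigma(k)}(u_i)\ge2^{-k}$. So, for $y\in A$ and infinitely many $k$,

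$$2^{-k}e_i^*(y)\le f_{\sigma(k)}(y)\le4^{-k}.$$

Thus $e_i^*=0$ on $A$, whatever the value of $n$. Since $A$ is bounded and $\|p_i\|=n$, (7) holds for large $n$. ■

Together with Section 3, these constructions yield the following classification.

**Corollary 11** *Let $X$ be a Banach space.*

*(i) $X$ has (N) if and only if it has Corson's property and $X^*$ is $w^*$-separable.*

*(ii) If $X$ is a closed subspace of a WCG space, then $X$ has (W) if and only if it is reflexive or $d(X)<\mathfrak b$.*

*(iii) If $\mathfrak b=\aleph_1$, in particular under the Continuum Hypothesis, then $X$ has (W) if and only if it is reflexive, or it has Corson's property and $X^*$ is $w^*$-separable.*

*(iv) If $\mathfrak b>\aleph_1$, the characterization in (iii) is false.*

**Proof:** For (i), use Theorems 6(ii), 8 and 10(ii), noting that norm compact sets are separable. For (ii), use [7] in the reflexive case, and otherwise Theorem 6(i), Lemma 7 and Theorem 10(i). For (iii), use [7] and Theorems 6(ii), 8 and 10(i). For (iv), the space $c_0(\omega_1)$ is WCG and not reflexive, and $d(c_0(\omega_1))=\aleph_1$. By (ii) it has (W) when $\mathfrak b>\aleph_1$. ■

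In particular, in ZFC, every separable space has (W) and (N). Both properties fail in $\ell^1(\omega_1)$ and $\ell^\infty$, which lack Corson's property, and in the WCG space $\ell^1\oplus\ell^2(2^{\aleph_0})$.

One case is left open. If $\mathfrak b>\aleph_1$, we do not know whether the sufficient condition of Theorem 6(i) is also necessary for (W) among the spaces with Corson's property and $\aleph_1\le d(X)<\mathfrak b$.

# 5 The condition (C3)

In a reflexive space (C2) and (C3) are equivalent for admissible operators [7]. By Theorem 3 their relaxed forms are equivalent in every space. The original conditions, however, differ in every non-reflexive space, even for smooth convex minimization problems.

**Theorem 12** *Let $X$ be non-reflexive. There are a separable, bounded, closed, convex set $K$ and a convex function $\varphi$ on $X$ with Lipschitz derivative such that, for $T=\varphi'|_K$, we have $S=\{0\}$, (C2) holds with $A=\{0\}$, and (C3) fails.*

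**Proof:** Take sequences as in (5), and let $K=\overline{co}(\{0\}\cup\{v_n:n\ge1\})$. On $K$ we have $1\ge f_1\ge f_2\ge\dots\ge0$, $f_m\to0$ pointwise, and $\|x\|\le f_1(x)\sup_n\|v_n\|$. For $k,m\ge1$ put

$$\ell_{k,m}(x)=2^{-k}\big(f_1(x)-2^{-k}\big)-f_m(x),\qquad\varphi(x)=\frac12\sum_{k,m\ge1}2^{-k-m}\big(\ell_{k,m}^+(x)\big)^2,$$

where $\ell^+=\max(\ell,0)$. The affine functions $\ell_{k,m}$ are uniformly Lipschitz and uniformly bounded at $0$. Hence $\varphi$ is convex and has a Lipschitz derivative, and $T$ is admissible.

We have $\varphi(0)=0$. If $x\in K\setminus\{0\}$, then $f_1(x)>2^{-k}$ for some $k$, and $\ell_{k,m}(x)>0$ for large $m$. So $(T(x),x)\ge\varphi(x)>0$. This gives (C2) with $A=\{0\}$, and $S=\{0\}$.

Let $A\in\Re(K)$. By Dini's Theorem there are integers $m_k$ with $f_{m_k}\le4^{-k-2}$ on $A$. Put

$$n_k=m_k+4k+9,\qquad x=\sum_{k\ge1}2^{-k}v_{n_k}\in K.$$

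For $m\le n_k$ we have $f_m(x)\ge2^{-k}$, and therefore $\ell_{k,m}(x)\le0$. Also $f_{m_1}(x)\ge1/2$, so $x\notin A$.

Fix $y\in A$ and let $J=\{k:f_1(y)>2^{-k}\}$. Differentiating term by term, we obtain

$$(T(y),x-y)=\sum_{k,m}2^{-k-m}\ell_{k,m}^+(y)\,\ell_{k,m}(x)-2\varphi(y). \tag{8}$$

A term of the sum can be positive only if $k\in J$ and $m>n_k$. Since $\ell_{k,m}\le1$ on $K$, the sum is at most $\sum_{k\in J}2^{-k-n_k}$. On the other hand, for $k\in J$,

$$\ell_{k+1,m_k}(y)\ge2^{-k-1}\big(2^{-k}-2^{-k-1}\big)-4^{-k-2}\ge4^{-k-2}.$$

Keeping only these terms in the definition of $\varphi$, we get

$$2\varphi(y)\ge\sum_{k\in J}2^{-k-1-m_k}\,2^{-4k-8}=\sum_{k\in J}2^{-k-n_k}.$$

By (8), $(T(y),x-y)\le0$ for every $y\in A$. Thus (C3) fails for $A$. ■

Theorem 12 and [7, Corollary 6] give our last result.

**Corollary 13** *For a Banach space $X$ the following are equivalent.*

*(i) $X$ is reflexive.*

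*(ii) For every $K$ and every admissible $T$, (C3) holds whenever $S$ is non-empty and weakly compact.*

*(iii) For every $K$ and every admissible $T$, (C2) implies (C3).*
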